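\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\un}{\mathds{1}}
\newcommand{\fho}{\widehat f^{\,\mathrm{ho}}}
\newcommand{\fagg}{\widehat f^{\,\mathrm{ag}}}
\newcommand{\fqu}{\widehat f^{\,\mathrm{qu}}}

\title{Aggregated hold-out with many classes: a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated hold-out (Agghoo) takes a majority vote among the classifiers selected by the hold-out on several data splits. Its excess risk is known to be at most $M$ times that of the hold-out, where $M$ is the number of classes. We ask what remains of this guarantee when $M$ is large. We find the optimal comparison between the two procedures: for every $M$, an excess risk $\varepsilon$ for the hold-out gives at most $\sqrt\varepsilon+\varepsilon$ for Agghoo. The square root is a real loss. On a polynomial family of fixed classifiers, one of which is optimal, the worst-case rate of Agghoo is $(\log n/n)^{1/4}$, whereas cross-validation achieves $(\log n/n)^{1/2}$. We determine the worst-case rate for every number of classes and every margin exponent. A polynomial loss also occurs for nearest-neighbor rules: on H\"older classes where the hold-out is minimax uniformly in $M$, Agghoo is not, whatever the training fraction. Adding a quorum to the vote restores the rates of the hold-out.
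\end{abstract}

\section{Introduction}

Choosing among learning rules is usually done by splitting the data. The hold-out trains each rule on one part of the sample and keeps the classifier that does best on the other part. Cross-validation (CV) averages the validation errors over several splits before choosing \citep{AC10}. Aggregated hold-out, or Agghoo, was defined by \citet{MAL17}: it runs the hold-out on each split and lets the selected classifiers vote.

The theory of Agghoo in classification rests on one inequality \citep[Proposition~3.1]{MAL17}: with $M$ classes, its expected excess risk is at most $M$ times that of the hold-out. For $M=2$, this transfers to Agghoo the oracle inequalities and the minimax adaptivity of the hold-out; see also \citet{MAL19}, where the procedure is called Majhoo. With thousands of classes, the inequality may give nothing. Is the factor $M$ an artifact of the proof, or can voting destroy the guarantees of the hold-out?

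Related bounds have the same linear factor. \citet{MKR12} obtain it for the confusion matrix of a vote. \citet[Theorem~3.1]{MMZ23} obtain it when comparing the 0--1 loss with the mean absolute error loss, which amounts to comparing a vote with a random voter. In a noiseless problem with at most $K$ correct answers per input, \citet[Lemma~11]{HMPSW26} prove a factor $K+1$. Their bound reflects the familiar fact that good answers can split the vote, which also drives our examples. Finer bounds use the disagreement between voters \citep{TKYHM23,KHTM24}, but they concern the risk rather than the excess risk. In the binary case, voting preserves consistency \citep{BDL08}, and votes among nearest-neighbor classifiers built on subsamples can be minimax \citep{QDC19}. We know of no comparison of excess risks that is free of $M$, and of no example where Agghoo converges more slowly than the hold-out.

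\paragraph{Contributions}
Section~\ref{sec.theory} answers the question for general families of rules. Proposition~\ref{prop.general} gives the best possible bound on the excess risk of Agghoo in terms of that of the hold-out. This bound is linear near zero and then follows a square root that does not depend on $M$. Theorem~\ref{thm.oracle} is the resulting oracle inequality under the margin condition. Theorem~\ref{thm.lower} shows that its remainder is attained, with the usual splitting schemes and with rules that ignore their training data. Proposition~\ref{prop.quorum} shows that a quorum removes the loss.

Section~\ref{sec.knn} turns to nearest-neighbor rules, the first family used in the experiments of \citet{MAL17}. Here only the distribution can be chosen adversarially. Theorem~\ref{thm.knn} shows that Agghoo can still lose a power of $n$, with a uniform design on $[0,1]$ and Lipschitz class probabilities. All proofs are in the appendix.

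\section{Setting and definitions}

\subsection{Multiclass classification}

Let $\cY=\{0,\dots,M-1\}$ with $M\ge2$. The sample $D_n=(X_i,Y_i)_{1\le i\le n}$ and the test pair $(X,Y)$ are made of independent draws from a distribution $P$ on $\cX\times\cY$. Put $\eta_y(x)=\bP(Y=y\mid X=x)$ and $\eta^*=\max_y\eta_y$. A Bayes classifier $f^*$ satisfies $\eta_{f^*(x)}(x)=\eta^*(x)$. We call $\eta^*(x)-\eta_y(x)$ the \emph{regret} of label $y$ at $x$. The excess risk of a classifier $f$ is its mean regret,
\[
\ell(f)=\bP(f(X)\ne Y)-\bP(f^*(X)\neq Y)=\E\bigl[\eta^*(X)-\eta_{f(X)}(X)\bigr].
\]

\subsection{Hold-out and aggregated hold-out}

A classification rule maps samples to classifiers. Let $\cG$ be a finite family of rules and let $T\subset\{1,\dots,n\}$ be a training set. Write $\widehat f_{G,T}$ for the output of $G$ on $(X_i,Y_i)_{i\in T}$. The \emph{hold-out classifier} $\fho_T$ is the element of $(\widehat f_{G,T})_{G\in\cG}$ with the fewest errors on $(X_i,Y_i)_{i\notin T}$. Ties are broken by a fixed order on $\cG$.

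Given training sets $T_1,\dots,T_V$ with $V\ge2$, the vote shares and the \emph{Agghoo classifier} are
\[
\widehat q_y(x)=\frac1V\sum_{j=1}^V\un_{\{\fho_{T_j}(x)=y\}}
\qquad\text{and}\qquad
\fagg(x)\in\operatorname*{argmax}_{y\in\cY}\widehat q_y(x).
\]
None of our results depends on how ties are broken in this vote.

\section{Theoretical guarantees}\label{sec.theory}

Following \citet{MAL17}, we always assume that
\begin{gather}
(T_1,\dots,T_V)\text{ is independent of }D_n, \tag{H1}\label{H1}\\
|T_1|=\dots=|T_V|=n-p\in\{1,\dots,n-1\}. \tag{H2}\label{H2}
\end{gather}
All the $\fho_{T_j}$ then have the same expected excess risk, denoted by $\E[\ell(\fho)]$.

\paragraph{General bound}
For $m\ge2$, let $\Psi_m$ be the piecewise affine function on $[0,1]$ with nodes
\[
(0,0)\qquad\text{and}\qquad\Bigl(\frac1K,\frac1{K(K+1)}\Bigr),\quad K=1,\dots,m-1 .
\]
The nodes lie on the convex curve $t\mapsto t^2/(1+t)$. Hence $\Psi_m$ is convex and $\Psi_m(t)\ge\max\{t/m,\,t^2/(1+t)\}$.

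\begin{proposition}\label{prop.general}
Let $m=\min(M,V)$ and $\varepsilon=\E[\ell(\fho)]$. Then $\Psi_m\bigl(\E[\ell(\fagg)]\bigr)\le\varepsilon$, and in particular
\[
\E[\ell(\fagg)]\le\min\bigl\{m\varepsilon,\ \sqrt\varepsilon+\varepsilon\bigr\}.
\]
If $\eta^*(X)\ge\alpha>0$ almost surely, then also $\E[\ell(\fagg)]\le(1+1/\alpha)\varepsilon$.

Conversely, fix $M\ge 2$ and $t\in[0,1]$, and take for each $n$ distinct training sets whose number tends to infinity. There are a distribution $P$ and families $\cG_n$ such that $\E[\ell(\fagg)]\to t$ and $\E[\ell(\fho)]\to\Psi_M(t)$.
\end{proposition}

Proposition~\ref{prop.general} is proved in Appendix~\ref{app.general}. It implies that Agghoo is consistent whenever the hold-out is, however fast $M$ grows. It also shows that the ratio of the two excess risks can be large only if, at some inputs, no class is likely.

\paragraph{Oracle inequality}
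Let $\Gamma(x)$ be the difference between the two largest coordinates of $(\eta_y(x))_{y\in\cY}$. The multiclass form of the margin assumption of \citet{MT99}, with $\beta\ge0$ and $c\ge1$, is
\begin{equation}\tag{MA}\label{MA}
\forall h>0,\qquad\bP\bigl(\Gamma(X)\le h\bigr)\le c\,h^\beta .
\end{equation}
It always holds with $\beta=0$.

\begin{theorem}\label{thm.oracle}
Assume \eqref{MA} and let
\[
r_n=\E\Bigl[\min_{G\in\cG}\ell(\widehat f_{G,T_1})\Bigr]+\Bigl(\frac{\log(e|\cG|)}p\Bigr)^{\frac{\beta+1}{\beta+2}} .
\]
For a constant $C$ depending only on $(\beta,c)$, we have $\E[\ell(\fho)]\le Cr_n$ and
\[
\E[\ell(\fagg)]\le C\min\Bigl\{\min(M,V)\,r_n,\ r_n^{\frac{2\beta+1}{2\beta+2}}\Bigr\}.
\]
\end{theorem}

Theorem~\ref{thm.oracle} is proved in Appendix~\ref{app.oracle}. The bound on the hold-out is classical \citep[Section~8.5]{Mas07}. The new part is the second term in the minimum.

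\paragraph{Worst-case rates}
The example behind Proposition~\ref{prop.general} uses a deliberately unstable rule. One could hope that Agghoo does better when the rules are stable and one of them is very good. The next result shows that the selection step alone creates enough instability. It requires the splits to differ from one another: for some $\kappa\in(0,1]$,
\begin{equation}\tag{H3}\label{H3}
\bP\bigl(\forall i\ne j,\ |T_i\setminus T_j|\ge\kappa p\bigr)\ge1/2 .
\end{equation}
This holds for $V$-fold splits with $\kappa=1$. We call \emph{Monte-Carlo splits} independent uniform subsets of size $\lfloor\tau n\rfloor$, where $\tau\in(0,1)$. By Hoeffding's inequality, they satisfy \eqref{H3} with $\kappa=\tau/2$ when $n$ is large and $V$ is polynomial in $n$.

\begin{theorem}\label{thm.lower}
For every $\beta\ge0$ and $\kappa\in(0,1]$, there is a constant $C$ with the following property. Assume \eqref{H3} and $\min(M,V)\ge C$, and let $d$ be an integer with $C\log V\le d\le p/C$. There are a distribution $P$ on a finite space, satisfying \eqref{MA} with $c=1$, and a family $\cG$ of $2^d$ fixed classifiers containing $f^*$, such that
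\[
\E[\ell(\fagg)]\ge\frac1C\min\Bigl\{\min\Bigl(M,\frac V{\log V}\Bigr)\Bigl(\frac dp\Bigr)^{\frac{\beta+1}{\beta+2}},\ \Bigl(\frac dp\Bigr)^{\frac{2\beta+1}{2\beta+4}}\Bigr\}.
\]
\end{theorem}

Theorem~\ref{thm.lower} is proved in Appendix~\ref{app.lower}. The oracle term in $r_n$ vanishes here, so the two theorems match up to constants, except for a factor $\log V$ when the number of splits is the limiting quantity. With enough splits, the worst-case excess risk grows linearly in $M$ until $M\asymp(p/d)^{1/(2\beta+4)}$ and then stops growing.

For instance, take $\beta=0$, $M\ge n^{1/4}$, $V=\lceil\sqrt n\rceil$ Monte-Carlo splits, and $d$ a large multiple of $\log n$. The worst-case rate of Agghoo is then $(\log n/n)^{1/4}$. On any such family of fixed classifiers, Hoeffding's maximal inequality gives the rate $(\log n/n)^{1/2}$ for both the hold-out and CV.

\paragraph{Voting with a quorum}
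In these examples the winning label has a very small share of the votes, which the user can observe. Fix $\theta\in(0,1]$ and draw $J$ uniformly in $\{1,\dots,V\}$, independently of everything else. Define
\[
\fqu_\theta(x)=\begin{cases}\fagg(x)&\text{if }\max_y\widehat q_y(x)\ge\theta,\\ \fho_{T_J}(x)&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop.quorum}
For all $M$ and $V$, we have $\E[\ell(\fqu_\theta)]\le\theta^{-1}\E[\ell(\fho)]$.
\end{proposition}

The short proof is in Appendix~\ref{app.general}. The classifier $\fqu_{1/2}$ is Agghoo when $M=2$, and it keeps the factor $2$ for every $M$ at no extra computational cost.

\section{Nearest-neighbor classification}\label{sec.knn}

For $\gamma\in(0,1]$, let $\cP_{\gamma,M}$ be the set of distributions with $M$ classes such that $X$ is uniform on $[0,1]$ and
\[
\forall x,x'\in[0,1],\qquad\sum_{y\in\cY}|\eta_y(x)-\eta_y(x')|\le20\,|x-x'|^\gamma .
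\]
For $M=2$, the minimax rate over this set is $n^{-\gamma/(2\gamma+1)}$ \citep{Yan99}. The $k$-nearest-neighbor rule predicts the most frequent label among the $k$ training points closest to $x$, with ties going to the smallest label. Let $\cG^{\mathrm{NN}}$ be the family of all these rules, $1\le k\le\lfloor\tau n\rfloor$.

\begin{theorem}\label{thm.knn}
Let $\gamma\in(0,1]$ and $\tau\in(0,1)$. Use $\cG^{\mathrm{NN}}$ with $V$ Monte-Carlo splits.
\begin{enumerate}
\item[(i)] For a constant $C$ depending only on $(\gamma,\tau)$,
\[
\sup_{M\ge2}\ \sup_{P\in\cP_{\gamma,M}}\E[\ell(\fho)]\le C\,n^{-\frac\gamma{2\gamma+1}},
\]
and the same bound holds for $\fqu_{1/2}$.
\item[(ii)] Let $0<a'<a<1$ satisfy $\sqrt a<1-\sqrt\tau+\sqrt{\tau a'}$, and put
\[
M_n=\bigl\lfloor n^{\frac\gamma{2\gamma(1+a)+1}}\bigr\rfloor .
\]
There are distributions $P_n\in\cP_{\gamma,M_n}$ and a constant $C'$ such that, for all large $n$ and all $V\ge M_n$,
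\[
\E[\ell(\fho)]\le C'M_n^{-1-a}\qquad\text{and}\qquad\E[\ell(\fagg)]\ge M_n^{-1-a'} .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm.knn} is proved in Appendix~\ref{app.knn}. Take $a=(1-\sqrt\tau)^2$ and $a'<2\gamma a/(2\gamma+1)$. Then $M_n^{-1-a'}$ exceeds $n^{-\gamma/(2\gamma+1)}$ by a power of $n$. So, \emph{for every training fraction}, Agghoo misses the minimax rate that each of its voters attains.

Two other choices are informative. Taking $\sqrt a$ close to $1/(1+\sqrt\tau)$ and $\sqrt{a'}$ close to $\sqrt\tau/(1+\sqrt\tau)$ makes the ratio of the two excess risks larger than $M_n^{b}$, for any given
\[
b<\frac{1-\sqrt\tau}{1+\sqrt\tau}.
\]
An exponent of the same form governs the noise stability of plurality \citep{KKMO07}. When $\tau$ is small, one can take $a$ close to $1$ and $a'$ close to $0$. Nearest-neighbor rules then nearly attain the square root of Proposition~\ref{prop.general}.

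The mechanism is as follows. At some points, many labels are tied for best, and smoothing gives a bad label a slight advantage. Each voter almost always picks one of the good labels, favored by noise. That label changes from one split to another, while the advantage of the bad label is common to all splits.

\section{Discussion}

Agghoo inherits consistency from the hold-out for any number of classes, but it does not inherit its rates. A large loss requires both many splits and inputs at which no class is likely. In particular, with the value $V=10$ used by \citet{MAL17}, at most a factor $10$ is lost. When labels are numerous and ambiguous, increasing $V$ can be harmful, and a quorum is an inexpensive protection.

Our comparison inequalities use nothing about the hold-out, so they apply to bagging and to random forests with hard votes. Lemma~\ref{lem.point} also improves the linear bound of \citet{MMZ23} for the mean absolute error loss.

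Two questions remain. We do not know whether the exponents in Theorem~\ref{thm.knn}(ii) are the worst possible for a fixed $\tau$. We also have not studied how much of the practical gain of Agghoo is kept by a given quorum.

{\small
\begin{thebibliography}{99}
\bibitem[Arlot and Celisse(2010)]{AC10} S.~Arlot and A.~Celisse. A survey of cross-validation procedures for model selection. \emph{Statistics Surveys}, 4:40--79, 2010.
\bibitem[Bartlett et~al.(2006)]{BJM06} P.~Bartlett, M.~Jordan, and J.~McAuliffe. Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.}, 101:138--156, 2006.
\bibitem[Biau et~al.(2008)]{BDL08} G.~Biau, L.~Devroye, and G.~Lugosi. Consistency of random forests and other averaging classifiers. \emph{JMLR}, 9:2015--2033, 2008.
\bibitem[Chatterjee(2014)]{Cha14} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem[Freedman(1975)]{Fre75} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.
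\bibitem[Hanneke et~al.(2026)]{HMPSW26} S.~Hanneke, F.~Mansouri, A.~F. Pour, A.~Shaeiri, and K.~Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
\bibitem[Joag-Dev and Proschan(1983)]{JP83} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295, 1983.
\bibitem[Khot et~al.(2007)]{KKMO07} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 37:319--357, 2007.
\bibitem[Kim et~al.(2024)]{KHTM24} H.~Kim, L.~Hodgkinson, R.~Theisen, and M.~Mahoney. How many classifiers do we need? arXiv:2411.00328, 2024.
\bibitem[Maillard et~al.(2017)]{MAL17} G.~Maillard, S.~Arlot, and M.~Lerasle. Cross-validation improved by aggregation: Agghoo. arXiv:1709.03702, 2017.
\bibitem[Maillard et~al.(2019)]{MAL19} G.~Maillard, S.~Arlot, and M.~Lerasle. Aggregated hold-out. arXiv:1909.04890, 2019.
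\bibitem[Mammen and Tsybakov(1999)]{MT99} E.~Mammen and A.~Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.}, 27:1808--1829, 1999.
\bibitem[Mao et~al.(2023)]{MMZ23} A.~Mao, M.~Mohri, and Y.~Zhong. Cross-entropy loss functions: theoretical analysis and applications. arXiv:2304.07288, 2023.
\bibitem[Massart(2007)]{Mas07} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem[Morvant et~al.(2012)]{MKR12} E.~Morvant, S.~Ko\c{c}o, and L.~Ralaivola. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. arXiv:1202.6228, 2012.
\bibitem[Qiao et~al.(2019)]{QDC19} X.~Qiao, J.~Duan, and G.~Cheng. Rates of convergence for large-scale nearest neighbor classification. In \emph{NeurIPS}, 2019.
\bibitem[Stout(1974)]{Sto74} W.~Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.
\bibitem[Theisen et~al.(2023)]{TKYHM23} R.~Theisen, H.~Kim, Y.~Yang, L.~Hodgkinson, and M.~Mahoney. When are ensembles really effective? arXiv:2305.12313, 2023.
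\bibitem[Vatutin and Mikhailov(1982)]{VM82} V.~Vatutin and V.~Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory Probab. Appl.}, 27:734--743, 1982.
\bibitem[Yang(1999)]{Yan99} Y.~Yang. Minimax nonparametric classification, Part I: rates of convergence. \emph{IEEE Trans. Inform. Theory}, 45:2271--2284, 1999.
\end{thebibliography}
}

\appendix

\section{Proofs of Propositions \ref{prop.general} and \ref{prop.quorum}}\label{app.general}

As in the theory of surrogate losses \citep{BJM06}, we integrate a convex pointwise inequality.

\begin{lemma}\label{lem.point}
Let $\eta$ and $q$ be probability vectors on $\cY$, where $q$ has at most $m$ nonzero coordinates, $m\ge2$. Let $\widehat y$ maximize $q_y$, and put $t=\eta^*-\eta_{\widehat y}$ and $\bar t=\sum_yq_y(\eta^*-\eta_y)$. Then
\[
\bar t\ge\Psi_m(t),\qquad\bar t\ge\frac{t\,\eta^*}{1+t},\qquad\text{and}\qquad\bar t\ge\frac\Gamma2\ \text{ if }t>0 .
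\]
\end{lemma}

\begin{proof}
Since $q_y=\int_0^{q_{\widehat y}}\un_{\{q_y>u\}}\,du$, the vector $q$ is a convex combination of uniform distributions on sets $S\ni\widehat y$ with $|S|\le m$. As $\bar t$ is linear in $q$, it suffices to prove the first bound for such a distribution. Let $j=|S|$. If $j=1$, then $\bar t=t\ge\Psi_m(t)$. If $j\ge2$, then
\[
\bar t\ge\frac tj\qquad\text{and}\qquad\bar t=\eta^*-\frac1j\sum_{y\in S}\eta_y\ge t-\frac1j .
\]
At $t=1/(j-1)$, both lower bounds equal $\Psi_m(t)$. To the left of this point, $\Psi_m(t)\le t/j$ by convexity. To the right, $\Psi_m(t)\le t-1/j$, because the slopes of $\Psi_m$ are at most $1$.

For the second bound, $q_{\widehat y}\ge\sum_yq_y\eta_y=\eta^*-\bar t$, so that $\bar t\ge q_{\widehat y}\,t\ge(\eta^*-\bar t)t$.

For the third, fix a label $y^*$ maximizing $\eta$. If $t>0$, then $y^*\ne\widehat y$, hence $q_{y^*}\le1/2$. Every other label has regret at least $\Gamma$.
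\end{proof}

Apply the lemma to $\eta(X)$, $\widehat q(X)$ and $\widehat y=\fagg(X)$. Then
\begin{equation}\label{eq.means}
\E[t]=\E[\ell(\fagg)]\qquad\text{and}\qquad\E[\bar t\,]=\E[\ell(\fho)]=\varepsilon .
\end{equation}
Jensen's inequality gives $\Psi_m(\E[t])\le\varepsilon$. The explicit bound follows because $x^2/(1+x)\le\varepsilon$ implies $x\le\sqrt\varepsilon+\varepsilon$. If $\eta^*\ge\alpha$, the second bound of the lemma and $t\le\eta^*$ give $t\le(1+1/\alpha)\bar t$.

For the converse, fix $t\in[0,1]$ and write $(t,\Psi_M(t))$ as a convex combination of two nodes. Let $X$ be uniform on $[0,1]$, cut into two intervals whose lengths are the two weights. The family $\cG_n$ has a single rule, which uses the seed $U_T=\sum_{i\in T}X_i\bmod1$. Each seed is uniform. The seeds are pairwise independent, since each of two distinct training sets contains an index that the other does not.

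On an interval associated with the node $(0,0)$, let $Y=0$ and let the rule predict $0$. On an interval associated with the node of index $K$, let $Y$ be uniform on $\{1,\dots,K\}$. There, with $s=V^{-1/4}$, the rule uses its seed to predict $0$ with probability $(1+Ks)/(K+1)$, and each of $1,\dots,K$ with probability $(1-s)/(K+1)$. Its expected regret tends to $1/(K(K+1))$. By Chebyshev's inequality, label $0$, whose regret is $1/K$, strictly wins the vote with probability at least $1-K/(Vs^2)\to1$. This proves Proposition~\ref{prop.general}.

Finally, where the quorum is reached, the regret of $\fqu_\theta$ is at most $\bar t/\theta$. Elsewhere, its average over $J$ equals $\bar t$. Proposition~\ref{prop.quorum} follows from \eqref{eq.means}. \qed

\section{Proof of Theorem \ref{thm.oracle}}\label{app.oracle}

We first recall the argument for the hold-out. By \eqref{MA}, for every $f$ and $h>0$, we have $\bP(f(X)\ne f^*(X))\le\ell(f)/h+ch^\beta$. Therefore
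\[
\bP(f(X)\ne f^*(X))\le(1+c)\,\ell(f)^{\beta/(\beta+1)} .
\]
Condition on the training data. Let $\ell_G=\ell(\widehat f_{G,T})$, and let $\widehat\ell_G$ be the validation error rate of $\widehat f_{G,T}$ minus that of $f^*$. Let $x>0$ and $z=(x+\log|\cG|)/p$, and suppose $z\le1$. By Bernstein's and Young's inequalities, with probability at least $1-2e^{-x}$, for all $G\in\cG$,
\[
|\widehat\ell_G-\ell_G|\le\sqrt{2(1+c)\,\ell_G^{\beta/(\beta+1)}z}+z\le\frac{\ell_G}3+Cz^{\frac{\beta+1}{\beta+2}} .
\]
On this event, $\ell(\fho_T)\le2\min_G\ell_G+3Cz^{(\beta+1)/(\beta+2)}$. This last bound is trivial when $z>1$. Integrating over $x$ gives $\varepsilon=\E[\ell(\fho)]\le C'r_n$.

By Lemma~\ref{lem.point}, $t\le\sqrt{2\bar t}$, and $t>0$ implies $\Gamma\le2\bar t$. Separating the cases $2\bar t>h$ and $2\bar t\le h$, we get
\[
t\le\frac{2\bar t}{\sqrt h}+\sqrt h\,\un_{\{\Gamma\le h\}} .
\]
If $\varepsilon>0$, take expectations with $h=\varepsilon^{1/(\beta+1)}$ to obtain $\E[\ell(\fagg)]\le(2+c)\,\varepsilon^{(2\beta+1)/(2\beta+2)}$. Proposition~\ref{prop.general} covers the case $\varepsilon=0$ and the other term in the minimum. \qed

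\section{Proof of Theorem \ref{thm.lower}}\label{app.lower}

One region of $\cX$ forces all splits to select different classifiers, a simple instance of chaos in the sense of \citet{Cha14}. On a second region, these classifiers split their votes among the good labels.

\paragraph{Construction}
Put
\[
g=\Bigl(\frac dp\Bigr)^{\frac1{\beta+2}},\qquad w=g^\beta,\qquad\nu=\frac{pw}{2d}=\frac1{2g^2},
\]
\[
K=\Bigl\lfloor\min\Bigl\{M-1,\ \frac V{32\log V},\ \frac1{\sqrt{2g}}\Bigr\}\Bigr\rfloor .
\]
By taking $C$ large, we ensure that $K\ge4$ and that $\nu$ is as large as needed. Let $\xi\in(0,1)$ be a small constant depending only on $\kappa$, and let $Q\ge4n$ be a large integer. The space $\cX$ has three parts.
\begin{itemize}
\item $A_1$ has $d$ equally likely points and total mass $w/2$. There, $\eta_1=(1+g)/2$ and $\eta_2=(1-g)/2$.
\item $A_2$ has $Q$ equally likely points and total mass $\xi w/2$. There,
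\[
\eta_0=\alpha-Kg,\qquad\eta_1=\alpha+g,\qquad\eta_2=\dots=\eta_K=\alpha:=\frac{1+(K-1)g}{K+1}.
\]
These numbers sum to one, and $\eta_0\ge0$ since $(K^2+1)g\le1$.
\item One further point carries the remaining mass. There, $Y=1$.
\end{itemize}
Thus $f^*\equiv1$. Also $\Gamma=g$ on a set of mass at most $g^\beta$ and $\Gamma=1$ elsewhere, so \eqref{MA} holds with $c=1$.

We draw the family $\cG=(f_\sigma)_{\sigma\in\{-1,1\}^{A_1}}$ at random, independently of the data and of the splits. Let $f_{(1,\dots,1)}=f^*$. Any other $f_\sigma$ predicts $1$ at $x\in A_1$ if $\sigma_x=1$ and $2$ if $\sigma_x=-1$, and it predicts $1$ at the further point. Its values on $A_2$ are independent over $\sigma$ and over the points, with law
\[
q_0=\frac4{K+4},\qquad q_1=\dots=q_K=\frac1{K+4}.
\]
The mean regret under $q$ is at most $5g$. So, for $Q$ large, with probability at least $7/8$ every $f_\sigma$ has average regret at most $6g$ over $A_2$. Call such a family \emph{regular}.

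Until the last step, fix training sets that satisfy the event in \eqref{H3}. Let $\widehat\sigma_j$ be the index selected on split $j$.

\paragraph{The selected indices are distinct}
For $x\in A_1$, let $W_j(x)$ be the number of occurrences of $(x,1)$ in the $j$-th validation sample minus that of $(x,2)$. Up to a term that does not depend on $\sigma$, the number of validation errors of $f_\sigma$ is $-\langle\sigma,W_j\rangle/2+B_j(\sigma)$, where
\[
B_j(\sigma)=\sum_{i\notin T_j}\un_{\{X_i\in A_2\}}\bigl(\un_{\{f_\sigma(X_i)\ne Y_i\}}-\un_{\{Y_i\ne1\}}\bigr).
\]
Given a regular family, $B_j(\sigma)$ has mean between $0$ and $6\xi gd\nu\le6\xi d\sqrt\nu$, and variance at most $\xi d\nu$. By Bernstein's inequality, outside an event of probability $2V2^de^{-2d}\le2Ve^{-d}$,
\[
\max_{j,\sigma}|B_j(\sigma)|\le b:=d\sqrt\nu\,\bigl(6\xi+2\sqrt\xi+2/\sqrt\nu\bigr).
\]
In that case $\langle\widehat\sigma_j,W_j\rangle\ge\|W_j\|_1-4b$ for all $j$. Hence $\widehat\sigma_i=\widehat\sigma_j$ implies
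\begin{equation}\label{eq.H}
H_{ij}:=\|W_i\|_1+\|W_j\|_1-\|W_i+W_j\|_1\le8b .
\end{equation}

We claim that $\E[H_{ij}]\ge c_0d\sqrt\nu$ for $i\ne j$ and $\nu$ large, with $c_0=c_0(\kappa)>0$. Consider any sequence of instances along which $\nu\to\infty$ and $|T_i^c\cap T_j^c|/p\to r\in[0,1-\kappa]$. By the central limit theorem, $(W_i(x),W_j(x))/\sqrt\nu$ converges in law to a Gaussian pair $(Z,Z')$ with means $1/\sqrt2$, unit variances and correlation $r$. The function $r\mapsto\E[|Z|+|Z'|-|Z+Z'|]$ is continuous and positive on $[0,1-\kappa]$. Fatou's lemma and compactness give the claim.

The variable $H_{ij}$ depends on at most $2p$ observations. Replacing one of them changes $H_{ij}$ by at most $8$, and not at all if the old and new features are both outside $A_1$. Its Doob martingale thus has increments bounded by $8$ and conditional variances bounded by $32w$, which sum to at most $128d\nu$. The martingale Bernstein inequality \citep{Fre75}, with $u=c_0d\sqrt\nu/2$, gives
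\[
\bP(H_{ij}\le u)\le\exp\Bigl(-\frac{u^2}{2(128d\nu+8u/3)}\Bigr)\le e^{-c_1d},\qquad c_1=c_1(\kappa)>0 .
\]
Choose $\xi$ small and then $C$ large, so that $8b\le u$ and $2Ve^{-d}+V^2e^{-c_1d}\le1/8$. By \eqref{eq.H}, the indices $\widehat\sigma_1,\dots,\widehat\sigma_V$ are distinct with probability at least $3/4$ over the data and the family.

\paragraph{The vote}
Fix $x\in A_2$. With probability at least $3/4-n/Q\ge1/2$, the selected indices are distinct and $x$ does not occur in $D_n$. This event is determined by $D_n$ and by the values of the classifiers outside $x$, and so are the selected indices when it holds. Condition on these quantities, on this event. The $V$ votes at $x$ are then independent with law $q$, except that at most one of them, cast by $f^*$, is replaced by a vote for $1$.

Let $v=V/(K+4)\ge16\log V$. By Chernoff's bounds, among $V$ independent draws from $q$, label $0$ occurs more than $3v$ times and every other label fewer than $2v$ times, with probability at least $1-(K+1)e^{-v/8}\ge1/2$. Since $v\ge3$, replacing one vote does not change the winner. Label $0$ has regret $(K+1)g$. Summing over $x\in A_2$ and using \eqref{H3}, we obtain, on average over the family,
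\[
\E[\ell(\fagg)]\ge\frac18\cdot\frac{\xi w}2\cdot Kg=\frac\xi{16}\,K\Bigl(\frac dp\Bigr)^{\frac{\beta+1}{\beta+2}} .
\]
Some deterministic family therefore satisfies this bound. The definition of $K$ gives the result. \qed

\section{Proof of Theorem \ref{thm.knn}}\label{app.knn}

Let $n_t=\lfloor\tau n\rfloor$. For a training set $T$, let $\widehat f_k$ be the $k$-nearest-neighbor classifier and $R_k(x)$ the distance from $x$ to its $k$-th neighbor. Let $J_k(x)=[x-R_k(x),x+R_k(x)]\cap[0,1]$. For an interval $J$, let $N(J)$ be the number of training points in $J$, and $N_y(J)$ the number of those with label $y$.

\subsection{Proof of (i)}

Let $\widehat\eta$ be the vector of label frequencies among the $k$ neighbors of $x$, and $\bar\eta$ its expectation given the features. Then $\E\|\widehat\eta-\bar\eta\|_2^2\le1/k$ and $\|\bar\eta-\eta(x)\|_\infty\le20R_k(x)^\gamma$. Since $\bP(|X-x|\le r)\ge r$ for $r\le1$, we have $\E[R_k(x)]\le k/(n_t+1)$. The regret of $\widehat f_k$ at $x$ is at most $2\|\widehat\eta-\eta(x)\|_\infty$, so
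\[
\E[\ell(\widehat f_k)]\le2k^{-1/2}+40(k/n_t)^\gamma .
\]
Take $k=\lceil n_t^{2\gamma/(2\gamma+1)}\rceil$ and apply Theorem~\ref{thm.oracle} with $\beta=0$, then Proposition~\ref{prop.quorum}. \qed

\subsection{Proof of (ii): tools and construction}

We use two classical facts.
\begin{enumerate}
\item[(F1)] If $S$ is a sum of independent Bernoulli variables with total variance $\sigma^2$, then $\log\bP(S-\E S\ge z\sigma)\sim-z^2/2$, uniformly as $z\to\infty$ and $z/\sigma\to0$. These are Kolmogorov's exponential bounds \citep[Theorem~5.2.2]{Sto74}. A hypergeometric variable has the law of such a sum \citep{VM82}.
\item[(F2)] The category counts of independent categorical variables are negatively associated, and so are those of a sample drawn without replacement \citep{JP83}. In particular, $\bP(\forall y,\ N_y\le z)\le\prod_y\bP(N_y\le z)$. Also, an increasing event and a decreasing event that depend on disjoint sets of counts are nonnegatively correlated.
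\end{enumerate}

Let $\rho=\sqrt\tau$. By the assumption on $(a,a')$, we can fix $\mu\in(0,\rho)$ with
\begin{equation}\label{eq.mu}
a<(1-\mu)^2\qquad\text{and}\qquad(\rho-\mu)^2<\tau a' .
\end{equation}
Let $\epsilon\in(0,1/80]$ be a constant such that $1-\epsilon-\mu>\sqrt a$. It will be decreased once more in Section~\ref{app.vote}. Put
\[
h=n^{-\frac1{2\gamma(1+a)+1}},\qquad\Delta=h^\gamma,\qquad M=\lfloor1/\Delta\rfloor=M_n,\qquad k_0=2hn_t,
\]
\[
\delta=k_0^{-1/2},\qquad\lambda=k_0/M,\qquad s=\sqrt{2\lambda\log M}.
\]
Then $\delta\asymp M^{-1-a}$, $\lambda\asymp M^{1+2a}$, $h\le\Delta\le1/M$, $M\le n^{1/3}$ and $\log n\asymp\log M$. Everything below holds for $n$ large.

Let $\phi(t)=(1/20-|t|)_+$, whose integral is $I=1/400$. Define $b$ by $n_th\Delta Ib=\mu s$, so that $b\asymp s/\lambda\to0$. Let
\[
U(t)=-\phi(t)+(1+b)\,\phi(t-\tfrac12)+2\,\phi(t-\tfrac{11}{10}),\qquad
u(x)=\Delta\sum_iU\Bigl(\frac xh-4i\Bigr),
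\]
where the sum is over $i\ge1$ with $4(i+1)h\le1/3$. We call each term a \emph{pattern}. In its local coordinate $t=x/h-4i$, a pattern has a \emph{dip} on $[-0.05,0.05]$ and two \emph{bumps}, on $[0.45,0.55]$ and $[1.05,1.15]$.

Let $\chi(x)=\min\{1,6(x-1/3)_+\}$ and $v(x)=\min\{\delta,(x-2/3)_+\}$. With $\pi$ the uniform vector on $\cY$ and $(\mathbf e_y)$ the canonical basis, define $P_n$ by
\[
\eta(x)=\pi+u(x)(\mathbf e_0-\pi)+\chi(x)\Bigl(\frac{\mathbf e_1+\mathbf e_2}2-\pi\Bigr)+v(x)\,\frac{\mathbf e_1-\mathbf e_2}2 .
\]
This is a probability vector, since $|u|\le\Delta/10$. The three nonconstant terms have H\"older constants at most $4$, $12$ and $1$ in $\ell^1$ norm, so $P_n\in\cP_{\gamma,M}$. On $[0,1/3]$, all coordinates of $\eta$ are at most $2/M$, and $\eta_0-\eta_y=u$ for every $y\ge1$. Thus label $0$ is the only bad label on the dips and the only good label on the bumps.

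\subsection{Proof of (ii): the hold-out selects $k$ close to $k_0$}

Fix $T$ and let $\omega(z)=\sqrt{z\log n}+\log n$. With probability $1-O(n^{-2})$, for all intervals $J\subset[0,1]$ and all labels $y$,
\begin{align}
\bigl|N(J)-n_t|J|\bigr|&\le C\,\omega(n_t|J|),\label{D1}\\
\Bigl|\sum_{i\in T:\,X_i\in J}u(X_i)-n_t\int_Ju\Bigr|&\le C\Delta\,\omega(n_t|J|),\label{D2}\\
\Bigl|N_y(J)-n_t\int_J\eta_y\Bigr|&\le C\,\omega\Bigl(n_t\int_J\eta_y\Bigr),\label{D3}
\end{align}
where $C$ is absolute. Indeed, Bernstein's inequality and a union bound handle intervals with endpoints in $n^{-1}\mathbb Z$, and each cell of this grid then contains $O(\log n)$ points.

By \eqref{D1}, $R_k(x)\le3h$ for all $k\le k_0$ and all $x$. Uniformly over $k\ge k_0/2$, it also gives $R_k(x)\ge(1-o(1))hk/k_0$, and $R_k(x)\sim hk/k_0$ if $x$ is at distance at least $1.1\,hk/k_0$ from $\{0,1\}$.

Let $\E_X$ and $\bP_X$ denote conditioning on training features that satisfy \eqref{D1} and \eqref{D2}. For $k\le k_0$, a Borel set $B$ and a label $y$, let $L$ be the Lebesgue measure of $\{x\in B:\widehat f_k(x)=y\}$. Cut $[0,1]$ into blocks of length $7h$. The contributions of the odd blocks to $L$ are conditionally independent, and so are those of the even blocks. By Bernstein's inequality, with conditional probability at least $1-n^{-4}$,
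\begin{equation}\label{eq.L}
|L-\E_XL|\le C\bigl(\sqrt{h\log n\ \E_XL}+h\log n\bigr).
\end{equation}
We use \eqref{eq.L} at most $n$ times. The three estimates below therefore hold together with probability $1-O(n^{-2})$.

\paragraph{Small values of $k$}
Let $B=[2/3+\delta+3h,1]$, where label $2$ has regret $\delta$. For $x\in B$ and $k\le k_0$,
\[
\bP_X(\widehat f_k(x)=2)=\bP\bigl(\mathrm{Bin}(k,\tfrac{1-\delta}2)>k/2\bigr).
\]
If $k\to\infty$, this equals $\Phi(-\sqrt{k/k_0})+o(1)$, where $\Phi$ is the standard normal distribution function. If $k$ stays bounded, it is at least $1/4-o(1)$, and $1/4>\Phi(-\sqrt{1-\epsilon})$. By \eqref{eq.L},
\begin{equation}\label{eq.small}
\min_{k\le(1-\epsilon)k_0}\ell(\widehat f_k)\ge\frac\delta3\bigl(\Phi(-\sqrt{1-\epsilon})-o(1)\bigr).
\end{equation}

\paragraph{The value $k_1=\lfloor(1-\epsilon/2)k_0\rfloor$}
We show that
\begin{equation}\label{eq.k1}
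\ell(\widehat f_{k_1})=\frac\delta3\bigl(\Phi(-\sqrt{1-\epsilon/2})+o(1)\bigr).
\end{equation}
Write $J=J_{k_1}(x)$. If $x\ge1/3+4\Delta$, then $\eta_1-\eta_y\ge3\Delta$ on $J$ for $y\notin\{1,2\}$. As $\Delta k_0\gg\omega(k_0)$, \eqref{D3} shows that the prediction is $1$ or $2$. The regret is then zero on $[1/3+4\Delta,2/3]$. By the preceding computation, $[2/3,1]$ contributes the right-hand side of \eqref{eq.k1}. The interval $[1/3,1/3+4\Delta]$ contributes $O(\Delta^2)=o(\delta)$.

On $[0,1/3]$, only dips and bumps can contribute, and there $(1-\epsilon)h\le R_{k_1}(x)\le h$. If $x$ is in a bump, $J$ contains both bumps of its pattern, so $n_t\int_Ju\ge Ik_0\Delta\asymp\lambda$. By \eqref{D3}, the prediction is $0$, which is optimal.

If $x$ is in a dip, $J$ contains this dip and the first bump, and $u$ vanishes on the rest of $J$. So $n_t\int_Ju=\mu s$. Let $\lambda_1=k_1/M$. Since $\Delta\omega(k_0)=o(s)$, \eqref{D2} gives
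\[
\E_XN_0(J)=\lambda_1+\mu s+o(s),\qquad\E_XN_y(J)=\lambda_1+o(s)\quad(y\ge1).
\]
All conditional variances are equivalent to $(1-\epsilon/2)\lambda$. Consider the level $\lambda_1+(1-\epsilon)s$. By (F1), each $N_y(J)$ with $y\ge1$ exceeds it with probability
\[
M^{-(1-\epsilon)^2/(1-\epsilon/2)+o(1)}\ge M^{-1+\epsilon}.
\]
By (F2), the probability that none of them does is at most $\exp(-M^\epsilon/2)$. By (F1) again, $N_0(J)$ exceeds this level with probability at most $M^{-(1-\epsilon-\mu)^2+o(1)}$. Hence $\bP_X(\widehat f_{k_1}(x)=0)=o(M^{-a})$, uniformly over the dips. By \eqref{eq.L} and $h\log n=o(M^{-a})$, the dips contribute $o(\Delta M^{-a})=o(\delta)$. This proves \eqref{eq.k1}.

\paragraph{Large values of $k$}
We show that, for some $c_\epsilon>0$,
\begin{equation}\label{eq.large}
\min_{k\ge(1+\epsilon)k_0}\ell(\widehat f_k)\ge c_\epsilon\Delta\gg\delta .
\end{equation}
First let $k\le n_t/10$. Take $x$ in a dip centered in $[1/10,1/5]$, with local coordinate in $[1/20-\epsilon/4,1/20]$. Then $J=J_k(x)\subset[0.03,0.27]$ and $r=R_k(x)/h\ge1+\epsilon/2$.

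If $r\le2$, then $J$ meets a single pattern. It contains the dip, the first bump, and at least a length $\epsilon h/4$ of the second bump. So $\int_Ju\ge\epsilon^2h\Delta/16$.

If $r>2$, then $J$ contains at least $\max(1,r/2-2)\ge r/6$ complete patterns, each contributing at least $2Ih\Delta$. A pattern cut by the left end of $J$ contributes a nonnegative amount, and one cut by the right end at least $-Ih\Delta$. So $\int_Ju\ge rIh\Delta/6$.

In both cases $n_t\int_Ju$ is at least of order $r\lambda\gg\omega(2r\lambda)$. By \eqref{D3}, the prediction is $0$. Integrating the regret over these points $x$ gives at least $c_\epsilon\Delta$.

Now let $k>n_t/10$, so that $R_k\ge1/25$. For $x\in[1/3-1/50,1/3]$, the interval $J_k(x)$ contains $[1/3+1/100,1/3+1/50]$, where $\eta_1\ge0.03$. Hence $N_1(J_k(x))$ is of order $n$, whereas $N_0([0,1])=O(n/M)$. Label $0$ is thus not predicted on the bumps in $[1/3-1/50,1/3]$, at a cost of order $\Delta$. This proves \eqref{eq.large}.

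\paragraph{Selection}
By Hoeffding's inequality, with probability $1-O(n^{-2})$, all validation error rates are within $O(\sqrt{\log n/n})=o(\delta)$ of the true risks. Combine this with \eqref{eq.small}, \eqref{eq.k1} and \eqref{eq.large}. We obtain an event $\Omega_T$ of probability $1-O(n^{-2})$ on which \eqref{D1}--\eqref{D3} hold and the selected value $\widehat k$ satisfies
\[
|\widehat k/k_0-1|<\epsilon\qquad\text{and}\qquad\ell(\widehat f_{\widehat k})=O(\delta).
\]
In particular, $\E[\ell(\fho)]=O(M^{-1-a})$.

\subsection{Proof of (ii): the vote}\label{app.vote}

Fix $x$ within distance $h/40$ of the center of a dip. All estimates below are uniform in $x$. Let $T$ be uniform and independent of $D_n$, and put
\[
J=[x-h,x+h],\qquad Z_y=\frac{N_y(J)-\lambda}s .
\]

\paragraph{Reduction to a fixed window}
On $\Omega_T$, the symmetric difference of $J$ and $J_{\widehat k}(x)$ consists of two intervals of length at most $2\epsilon h$, on which $\eta=\pi$. By \eqref{D3}, the differences $N_y(J_{\widehat k}(x))-N_y(J)$ are all within $2C\omega(\epsilon\lambda)\le\zeta s$ of a common value. Here $\zeta=C_1\sqrt\epsilon$, and $C_1$ depends only on $(\gamma,a)$. By \eqref{eq.mu}, we can take $\epsilon$ so small that
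\begin{equation}\label{eq.zeta}
5\zeta<1-\rho\qquad\text{and}\qquad(\rho-\mu+9\zeta)^2<\tau a' .
\end{equation}

Each $N_y(J)$ is binomial with variance equivalent to $\lambda$. Its mean is $\lambda+\mu s+o(s)$ for $y=0$, and $\lambda+o(s)$ for $y\ge1$. Let $Z^*=\max_{y\ge1}Z_y$. By (F1), (F2) and a union bound,
\[
\bP(Z^*<1-\zeta)\le\exp(-M^\zeta)\qquad\text{and}\qquad\bP(Z^*>1+\zeta)=o(1).
\]
So $\Omega'=\Omega_T\cap\{Z^*\ge1-\zeta\}$ has probability $1-O(n^{-2})$. On $\Omega'$,
\begin{align}
Z_0\ge1+4\zeta\ \text{ and }\ Z^*\le1+\zeta\quad&\Longrightarrow\quad\fho_T(x)=0,\label{imp1}\\
\fho_T(x)=y\ge1\quad&\Longrightarrow\quad Z_y\ge1-3\zeta .\label{imp2}
\end{align}

\paragraph{A set of unfavorable samples}
Let $\bar N_y$ be the number of points of the whole sample that lie in $J$ and have label $y$. Put $\bar Z_y=(n_t\bar N_y/n-\lambda)/s=\E[Z_y\mid D_n]$. The variable $n_t\bar N_y/n$ has the same mean as $N_y(J)$, and its variance is equivalent to $\tau\lambda$. Define
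\begin{align*}
\mathcal A&=\{\bar Z_0\ge\rho+9\zeta\},\\
\mathcal B&=\Bigl\{\max_{y\ge1}\bar Z_y\le\rho+\zeta\Bigr\}\cap\Bigl\{\bP(Z^*\le1+\zeta\mid D_n)\ge\tfrac12\Bigr\},\\
\mathcal C&=\bigl\{\bP(\Omega'\mid D_n)\ge1-1/n\bigr\}.
\end{align*}
By (F1), a union bound and Markov's inequality,
\[
\bP(\mathcal A)=M^{-(\rho-\mu+9\zeta)^2/\tau+o(1)},\qquad\bP(\mathcal B)\to1,\qquad\bP(\mathcal C^c)=O(1/n).
\]
Given $D_n$, the counts $N_y(J)$ are obtained by sampling without replacement. So $\mathcal B$ depends only on $(\bar N_y)_{y\ge1}$ and is decreasing in these counts, while $\mathcal A$ is increasing in $\bar N_0$. By (F2), \eqref{eq.zeta} and $M\le n^{1/3}$,
\begin{equation}\label{eq.ABC}
\bP(\mathcal A\cap\mathcal B\cap\mathcal C)\ge\bP(\mathcal A)\bP(\mathcal B)-O(1/n)\gg M^{-a'} .
\end{equation}

\paragraph{The bad label wins}
Fix a sample in $\mathcal A\cap\mathcal B\cap\mathcal C$, and let $q_y=\bP(\fho_T(x)=y\mid D_n)$. Given $D_n$, the variable $N_y(J)$ is hypergeometric with mean $\lambda+s\bar Z_y$, and it is stochastically increasing in $\bar N_y$. When $\bar Z_y$ is bounded, its variance is equivalent to $(1-\tau)\lambda$. We may therefore apply (F1) at the thresholds that define $\mathcal A$ and $\mathcal B$. From \eqref{imp1} and (F2), and from \eqref{imp2}, we get
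\[
q_0\ge\frac12M^{-\frac{(1-\rho-5\zeta)^2}{1-\tau}+o(1)}-\frac1n,\qquad
\max_{y\ge1}q_y\le M^{-\frac{(1-\rho-4\zeta)^2}{1-\tau}+o(1)}+\frac1n .
\]
Both fractions in the exponents are smaller than $(1-\rho)/(1+\rho)<1$, and the first is strictly smaller than the second. Hence $\max_{y\ge1}q_y=o(q_0)$. Moreover, $Vq_0\ge Mq_0$ is at least a positive power of $M$.

Given $D_n$, the $V$ votes at $x$ are independent with law $q$. By Chernoff's bounds, with probability at least $1-M\exp(-Vq_0/12)\ge1/2$, label $0$ receives more than $Vq_0/2$ votes and every other label receives fewer. With \eqref{eq.ABC}, this gives $\bP(\fagg(x)=0)\gg M^{-a'}$.

The regret of label $0$ at $x$ is at least $\Delta/40$, and the points $x$ considered form a set whose measure is bounded away from zero. Integrating over them yields $\E[\ell(\fagg)]\ge M^{-1-a'}$ for $n$ large. \qed

\end{document}
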